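\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{openproblem}{Open Problem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dX}{d_{\mathcal{X}}}
\newcommand{\dRF}{d_{\mathrm{RF}}}
\newcommand{\dNNI}{d_{\mathrm{NNI}}}
\newcommand{\dSPR}{d_{\mathrm{SPR}}}
\newcommand{\lacts}{\mathbin{\triangleright}}
\DeclareMathOperator{\name}{name}

\title{Optimal Bijections Between Matchings and Phylogenetic Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

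\begin{document}
\maketitle

\begin{abstract}
There are as many phylogenetic trees with $n+1$ leaves as matchings of $2n$ points, which invites the use of harmonic analysis on matchings to study trees.
This requires a bijection that preserves geometry, and Eremeev, Said and Borovitskiy asked whether one exists.
We answer this question for the nearest neighbor interchange (NNI) distance and find the exact exponent.
Under every bijection, a single transposition changes the tree by $\Omega(\sqrt n/\log n)$ NNI moves on average, and under some bijection it never changes the tree by more than $\sqrt n\,(\log n)^{O(1)}$ moves.
The obstruction extends to all homogeneous spaces: every metric on trees that is invariant under a transitive group distorts the NNI-distance by $\Omega(\sqrt n/\log^2 n)$.
For subtree prune and regraft (SPR) moves, the picture is very different.
We construct a bijection, computable in linear time in both directions, under which every transposition costs $O(\log n)$ SPR moves and every NNI move costs $O(\log n)$ transpositions.
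Outside a vanishing fraction of trees, it preserves the SPR-distance up to logarithmic factors.
\end{abstract}

\section{Introduction}

Phylogenetic trees---binary trees whose leaves are labeled by species---are the basic output of evolutionary inference.
Comparing, sampling and modeling them all depend on a notion of which trees are close, usually defined by counting rearrangement moves.
The resulting spaces have few symmetries and no known workable Fourier analysis.
Matchings have both, since they form a homogeneous space of the symmetric group whose spherical functions are known.

\citet{diaconis1998} proposed to exploit this by using matchings as coordinates for trees, and later analyzed the resulting random walk \citep{diaconis2002}.
Recently, \citet{eremeev2026} constructed heat and Mat\'ern kernels on matchings and examined whether these can be carried over to trees.
They showed that the Diaconis--Holmes bijection can turn one transposition into $\Omega(n)$ \emph{nearest neighbor interchange} (NNI) moves, and one NNI move into $\Omega(n)$ transpositions.
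They left open whether some other efficiently computable bijection sends small changes to small changes in both directions.

To our knowledge, the only previous bound that applies to all bijections comes from comparing diameters.
These are $n-1$ for matchings and $\Theta(n\log n)$ for trees \citep{li1996}, which leaves room for a bijection that loses only a logarithmic factor.
A similar question arises for vector encodings of trees \citep{penn2024, chauve2025, richman2025}, whose relation to rearrangement distances has been studied one encoding at a time \citep{linz2025}.

We begin in Section~\ref{sec:lower} by answering the question in the negative.
Under any bijection, efficient or not, a transposition costs $\Omega(\sqrt n/\log n)$ NNI moves on average.
The argument is short and uses little about matchings.
It extends to vector encodings and, with one more logarithmic factor, to \emph{every} transitive group action on trees.
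Thus, no homogeneous space is a faithful model of the NNI geometry.

In Section~\ref{sec:heavy}, we show that this obstruction disappears when a \emph{subtree prune and regraft} (SPR) move counts as a small change.
We give a linear-time bijection under which a transposition always costs $O(\log n)$ SPR moves, and an NNI move always costs $O(\log n)$ transpositions.
It also attains the average-case lower bound up to logarithmic factors.
In Section~\ref{sec:worst}, we modify it, non-constructively, to attain the lower bound in the worst case as well.
Finally, in Section~\ref{sec:discussion}, we draw the consequences for kernels and state what remains open.

\subsection{Background}
\label{sec:background}

Throughout, $n$ is sufficiently large, and $c, C>0$ denote absolute constants that may change from line to line.

Let $\X_n$ be the set of matchings of the $2n$ points $\pm1,\ldots,\pm n$.
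The group $S_{2n}$ acts on it by relabeling, written $\sigma\lacts x$.
Two distinct matchings are \emph{adjacent} if a transposition takes one to the other.
They then differ in exactly two pairs, and $S_{2n}$ acts transitively on ordered pairs of adjacent matchings.
The resulting quotient Cayley graph distance is
\begin{equation}
\label{eqn:cycles}
\dX(x,y)=n-\#\{\text{cycles of } x\cup y\}\le |x\setminus y|,
\end{equation}
where a common pair counts as a cycle.
Indeed, a transposition changes the number of cycles by at most one, and can split any cycle of length greater than two.

Let $\T_n$ be the set of rooted binary trees with leaves $0,1,\ldots,n$ and unordered children, so that $|\T_n|=|\X_n|=(2n-1)!!$.
The \emph{cluster} of a node is the set of leaves below it.
We use three distances on $\T_n$.
\begin{itemize}
\item An \emph{SPR move} takes a subtree together with its parent $p$, lets the other child of $p$ take the place of $p$, and inserts $p$ directly above some node of the remaining tree.
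The least number of moves between two trees is $\dSPR$.
\item An \emph{NNI move} replaces a subtree $(A,(B,B'))$ by $((A,B),B')$.
It is an SPR move that changes the cluster of exactly one node, and it defines $\dNNI$.
\item The distance $\dRF(T,T')$ of \citet{robinson1981} is the number of clusters of $T$ that are not clusters of $T'$.
\end{itemize}
The last two are nearly equivalent:
\begin{equation}
\label{eqn:rf-nni}
\dRF\le\dNNI\le C\log n\cdot\dRF .
\end{equation}
For the upper bound, contract the edges above all unshared clusters.
Both trees become the same tree, whose inner nodes have out-degrees $k_v$ with $\sum_v(k_v-2)=\dRF$.
Any two binary trees on $k_v$ leaves are $O(k_v\log k_v)$ NNI moves apart \citep{culik1982, li1996}.

Following \citet{benjamini2016}, we judge a bijection $\Phi:\X_n\to\T_n$ by its stretch.
Its \emph{average stretch} is the mean of $\dNNI(\Phi(x),\Phi(y))$ over adjacent $x,y$, and its \emph{maximum stretch} is the maximum of the same quantity.

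\section{Lower Bounds}
\label{sec:lower}

Intuitively, a typical tree has about $\sqrt n$ large clusters, and each of them specifies a linear number of bits.
In a space with $n$ coordinates, a feature this informative must be destroyed by a sizable fraction of all elementary moves.
We formalize this for product spaces in Section~\ref{sec:lower:product}.
We then apply it to matchings in Section~\ref{sec:lower:matchings}, and to arbitrary homogeneous spaces in Section~\ref{sec:lower:homogeneous}.

\subsection{Product Spaces}
\label{sec:lower:product}

Write $N=n+1$, and call a set $A$ of leaves \emph{central} if $N/3\le|A|\le 2N/3$.
Let $\mu_A$ be the probability that $A$ is a cluster of a uniformly random tree.
We start with a standard estimate.

\begin{lemma}
\label{lem:central}
We have $\mu_A\le 2^{-n/3}$ for every central $A$, and $\sum_{A\text{ central}}\mu_A\ge c\sqrt n$.
\end{lemma}
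\begin{proof}
The number $\tau_j=(2j-3)!!$ of trees with $j$ leaves satisfies $\tau_j/j!=\Theta(2^jj^{-3/2})$ by Stirling's formula.
If $|A|=j$, then $\mu_A=\tau_j\tau_{N-j+1}/\tau_N$.
For central $A$, this gives
\[
\binom Nj\mu_A=\frac{\tau_j}{j!}\cdot(N-j+1)\frac{\tau_{N-j+1}}{(N-j+1)!}\cdot\frac{N!}{\tau_N}=\Theta(n^{-1/2}).
\]
The first claim follows from $\binom Nj\ge2^{N/3}$, and the second by summing over $j$.
\end{proof}

Let $X=(X_1,\ldots,X_k)$ have independent coordinates, each uniform on a set of size at most $q$, where $q\ge2$.
Let $X^{(i)}$ be obtained from $X$ by resampling the $i$th coordinate.

\begin{proposition}
\label{prop:product}
Let $g$ be a random variable independent of $X$, and let $F_g$ be maps with values in $\T_n$.
Suppose that $F_g(X)$ is uniform on $\T_n$, and that $\P(F_g(X)=T\mid g)\le 2^{n/6}/|\T_n|$ for all $g$ and $T$.
Then
\[
\sum_{i=1}^k\E\,\dRF\big(F_g(X),F_g(X^{(i)})\big)\ge\frac{c\,n^{3/2}}{\log q}.
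\]
\end{proposition}
\begin{proof}
We first recall the edge-isoperimetric inequality for product spaces.
Let $B$ be a set with $\P(X\in B)=p$, and let $a_i$ be the probability of $X \in B$ given all coordinates but the $i$th.
Sub-additivity of entropy \citep[Theorem~4.10]{boucheron2013}, applied to the indicator of $B$, states that $p\log(1/p)\le\sum_i\E[a_i\log(1/a_i)]$.
Each $a_i$ is zero or at least $1/q$.
Moreover, $\log(1/a)\le(1-a)(1+\log(1/a))$ for $0<a\le1$, as this is a rearrangement of $a\log(1/a)\le1-a$.
Therefore,
\begin{equation}
\label{eqn:isoperimetry}
p\log\frac1p\le(1+\log q)\sum_i\E[a_i(1-a_i)]=(1+\log q)\sum_i\P\big(X\in B,\ X^{(i)}\notin B\big).
\end{equation}

Now fix $g$ and a central set $A$, and let $B$ consist of the inputs whose tree has the cluster $A$.
Its probability satisfies $p_A(g)\le2^{n/6}\mu_A\le2^{-n/6}$.
Summing \eqref{eqn:isoperimetry} over central $A$ gives
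\[
\frac{n\log2}{6}\sum_{A\text{ central}}p_A(g)\le(1+\log q)\sum_i\E\big[\dRF\big(F_g(X),F_g(X^{(i)})\big)\bigm|g\big].
\]
It remains to average over $g$, using $\E\,p_A(g)=\mu_A$ and Lemma~\ref{lem:central}.
\end{proof}

With constant $g$, this applies to every bijection between $\T_n$ and a product of $n$ sets of sizes $1,3,\ldots,2n-1$, such as those of \citet{penn2024} and \citet{richman2025}.
In any such encoding, resampling a random coordinate changes $\Omega(\sqrt n/\log n)$ clusters on average.

\subsection{Matchings}
\label{sec:lower:matchings}

To pass to matchings, we use the Fisher--Yates shuffle.
If $X_i$ is uniform on $\{1,\ldots,i\}$, then
\begin{equation}
\label{eqn:shuffle}
\sigma(X)=(1\;X_1)(2\;X_2)\cdots(k\;X_k)
\end{equation}
is uniform on $S_k$, where $(i\;i)$ is the identity.
Replacing $X_i$ by $X_i'$ multiplies $\sigma(X)$ on the left by a conjugate of $(i\;X_i')(i\;X_i)$, hence by at most two transpositions.

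\begin{theorem}
\label{thm:lower}
Let $\Phi:\X_n\to\T_n$ be any bijection, and let $(x,y)$ be a uniformly random pair of adjacent matchings.
Then
\[
\E\,\dNNI(\Phi(x),\Phi(y))\ge\E\,\dRF(\Phi(x),\Phi(y))\ge\frac{c\sqrt n}{\log n}.
\]
\end{theorem}
\begin{proof}
Denote the middle quantity by $\Lambda$.
Fix $x_0\in\X_n$, let $g$ be uniform on $S_{2n}$, and put $F_g(X)=\Phi(g\sigma(X)\lacts x_0)$ with $k=2n$.
This is uniform for every $g$.
Given $X$ and $X^{(i)}$, join $\sigma(X)\lacts x_0$ to $\sigma(X^{(i)})\lacts x_0$ by a path with at most two edges.
The element $g$ takes each of these edges to a uniformly random adjacent pair.
Hence, each of the $2n$ terms in Proposition~\ref{prop:product} is at most $2\Lambda$, and $4n\Lambda\ge cn^{3/2}/\log(2n)$.
\end{proof}

\subsection{Homogeneous Spaces}
\label{sec:lower:homogeneous}

One might hope that a different homogeneous space would fit trees better.
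This is not the case.

\begin{theorem}
\label{thm:homogeneous}
Let a finite group $G$ act transitively on $\T_n$, and let $g$ be uniform on $G$.
Then there are trees $T,T'$ with $\dNNI(T,T')=1$ and
\[
\E\,\dRF(g\lacts T,\,g\lacts T')\ge\frac{c\sqrt n}{\log^2n}.
\]
In particular, if a $G$-invariant metric $d$ satisfies $a\cdot\dNNI\le d\le b\cdot\dNNI$ with $a>0$, then $b/a\ge c\sqrt n/\log^2n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:homogeneous}.
The group need not have any product structure.
Instead, we find a large product space among the trees of logarithmic height, and let the group move it around.
\end{proof}

\section{The Heavy Path Bijection}
\label{sec:heavy}

A single SPR move can change all large clusters at once, so the argument above says nothing about $\dSPR$.
Here, we construct a bijection adapted to this distance.
We recall existing constructions in Section~\ref{sec:heavy:existing}, define ours in Section~\ref{sec:heavy:ours}, and describe its geometry in Section~\ref{sec:heavy:geometry}.

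\subsection{Existing Constructions}
\label{sec:heavy:existing}

\citet{diaconis1998} label the inner nodes of a tree and match siblings.
Their labels are consecutive, so one local change can shift all of them.
\citet{chauve2025} and \citet{richman2025} instead decompose the tree into paths, always descending towards the smallest leaf, and label inner nodes by these paths.
\citet{eremeev2026} showed that with such labels an NNI move costs at most two transpositions, although the resulting map is only an embedding into $\X_{n+1}$.

We change two things.
First, we use the heavy paths of \citet{sleator1983}, which limit how far a change can propagate, in decoding as well as in encoding.
Second, we obtain a bijection by closing one distinguished path into cycles.
This is the fundamental transformation of \citet{foata1970}, used as in the proof of Cayley's formula by \citet{joyal1981}.
For trees in which \emph{all} nodes carry labels, the same device underlies the locality of the Dandelion code \citep{paulden2006}.

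\subsection{Our Construction}
\label{sec:heavy:ours}

Each inner node has one \emph{heavy} and one \emph{light} child.
A child whose cluster contains $0$ is heavy.
If there is no such child, the heavy one is that with the larger cluster, with ties won by the cluster containing the smallest leaf.
An edge is heavy or light according to its lower endpoint.
Heavy edges form disjoint \emph{heavy paths}, each ending in a leaf, and we write $\name(v)$ for the leaf ending the heavy path through~$v$.

We give leaf $i$ the label $i$, and an inner node with light child $u$ the label $-\name(u)$.
Every leaf other than $0$ is the name of exactly one light node, so the inner nodes receive the labels $-1,\ldots,-n$.

Let $v_0=0,v_1,\ldots,v_\ell$ be the path from leaf $0$ to the root, which we call the \emph{spine}.
The subtree $t_j$ rooted at the light child of $v_j$ is called a \emph{bush}.
It is a \emph{record} if its smallest leaf is smaller than all leaves of $t_1,\ldots,t_{j-1}$.
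Cutting the sequence $t_1,\ldots,t_\ell$ before every record divides it into \emph{blocks}, whose number we denote by $\beta(T)$.

\begin{definition}
The matching $\Psi(T)$ pairs the labels of siblings in $T$, with one exception for each block $t_a,\ldots,t_b$: the root of $t_a$ is paired with $v_b$ instead of $v_{a-1}$.
\end{definition}

For example, the tree $(((0,3),(1,4)),2)$ has the bushes $3$, $(1,4)$ and $2$, of which the first two are records.
The parent of $1$ and $4$ has the label $-4$, and $v_1,v_2,v_3$ have the labels $-3,-1,-2$.
Its matching is $\{\{1,4\},\{3,-3\},\{-4,-2\},\{2,-1\}\}$.

\begin{proposition}
\label{prop:bijection}
The map $\Psi:\T_n\to\X_n$ is a bijection.
Both $\Psi$ and $\Psi^{-1}$ can be computed in $O(n)$ time.
\end{proposition}
\begin{proof}
We recover $T$ from $x=\Psi(T)$ in three steps.
\begin{enumerate}
\item Start with the one-leaf trees $1,\ldots,n$.
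While two current roots are paired in $x$, join them under a new root, labeled by the rule above.
\item Define the successor of a remaining tree with root $u$ to be the tree whose root is paired with $-\name(u)$.
\item Write each cycle of the successor map starting from the tree with the smallest leaf.
Concatenate the cycles in decreasing order of these leaves.
\end{enumerate}
Available joins are disjoint and stay available until performed, so their order does not matter.
Step~1 therefore rebuilds the bushes.
It then stops, because the root of every bush is paired with a spine node.
The cycles of the successor map are the blocks, and Step~3 returns $t_1,\ldots,t_\ell$.
Hence $\Psi$ is injective, and it is bijective since $|\T_n|=|\X_n|$.
If each node stores its name, its smallest leaf and the size of its cluster, both directions take linear time, with bucket sort in Step~3.
\end{proof}

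\subsection{Geometry}
\label{sec:heavy:geometry}

\begin{theorem}
\label{thm:heavy}
For all $T,T'\in\T_n$,
\begin{equation}
\label{eqn:sandwich}
\frac{\dSPR(T,T')}{C\log n}\le\dX(\Psi(T),\Psi(T'))\le C\log n\cdot\dNNI(T,T'),
\end{equation}
and
\begin{equation}
\label{eqn:spr-upper}
\dX(\Psi(T),\Psi(T'))\le C\log n\cdot\dSPR(T,T')+\beta(T)+\beta(T').
\end{equation}
Moreover, the average stretch of $\Psi^{-1}$ is $O(\sqrt n\log^2n)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:heavy}.
\end{proof}

The additive terms in \eqref{eqn:spr-upper} are almost always small, and disappear if one settles for an embedding.

\begin{corollary}
\label{cor:spr}
\leavevmode
\begin{enumerate}
\item If the leaves $1,\ldots,n$ of any fixed tree are relabeled uniformly at random, then $\P(\beta\ge j)\le(n+1)2^{-j}$.
Hence, on a set containing all but an $O(1/n)$ fraction of $\T_n$, the bijection $\Psi$ preserves $\dSPR$ up to a factor $O(\log n)$ in each direction.
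\item There is a linear-time embedding $\T_n\to\X_{n+1}$ that preserves $\dSPR$ up to a factor $O(\log n)$ in each direction for all pairs of trees.
\end{enumerate}
\end{corollary}
\begin{proof}
List the leaves bush by bush before relabeling.
Then $\beta$ is at most the number $R$ of left-to-right minima of a uniform permutation, and $\E\,2^R=\prod_{i=1}^n(1+1/i)=n+1$.
Markov's inequality gives the tail bound, which we apply with $j=2\log_2n$.

For the second claim, obtain $T^+\in\T_{n+1}$ by increasing all leaves of $T$ by one and replacing leaf $1$ by the subtree $(0,1)$.
Replacing a leaf by a common subtree does not change $\dSPR$ \citep{bordewich2005}.
Since $\beta(T^+)=1$, the map $T\mapsto\Psi(T^+)$ has the required property.
\end{proof}

\section{The Worst Case}
\label{sec:worst}

Theorems~\ref{thm:lower} and~\ref{thm:heavy} determine the optimal average stretch up to logarithmic factors.
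The upper bound relies on a typical tree having height of order $\sqrt n$.
In a tree of linear height, one SPR move can change linearly many clusters, so one might expect the optimal maximum stretch to be much larger.
In fact, the exponent is the same.

\begin{theorem}
\label{thm:worst}
There is a bijection $\X_n\to\T_n$ with maximum stretch $O(\sqrt n\log^{10}n)$.
Consequently, the least possible average stretch and the least possible maximum stretch are both $n^{1/2+o(1)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:worst}.
\end{proof}

The construction has three stages.
First, we \emph{fold} every tree, cutting its long paths and reattaching the pieces near the root.
This gives a map of small stretch that misses the tall trees.
Second, we reserve a ball of matchings for each tall tree, inside which the folding is undone gradually as one approaches the center.
There is room for these balls because tall trees are rare, even locally.
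Third, we remove the remaining collisions by shifting trees along disjoint paths.

\section{Discussion}
\label{sec:discussion}

We return to kernels in Section~\ref{sec:discussion:kernels}, and describe the limits of our results in Section~\ref{sec:discussion:open}.

\subsection{Kernels on Phylogenetic Trees}
\label{sec:discussion:kernels}

A kernel $k$ is stationary under a group action if $k(g\lacts T,g\lacts T')=k(T,T')$ for all $g,T,T'$.
By Theorem~\ref{thm:homogeneous}, if the action is transitive, then $k$ assigns the same similarity to some pair of trees at NNI-distance $1$ and to some pair at NNI-distance $\Omega(\sqrt n/\log^2n)$.
For kernels transferred from matchings, Theorem~\ref{thm:lower} shows that the failure already occurs on average.
A kernel that orders pairs of trees even roughly by NNI-distance must therefore give up stationarity under a transitive group.

On the other hand, $\Psi$ does transfer smoothness.
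Let $k$ be a stationary kernel on $\X_n$ with $k(x,x)=1$, such as a heat or Mat\'ern kernel, and let $1-\varepsilon$ be its value on adjacent matchings.
Since $\sqrt{1-k}$ satisfies the triangle inequality, \eqref{eqn:sandwich} gives
\[
1-k(\Psi(T),\Psi(T'))\le C\varepsilon\log^2n\cdot\dNNI(T,T')^2 .
\]
With the embedding of Corollary~\ref{cor:spr}, the same holds for $\dSPR$.
In both cases, trees that are far apart in SPR-distance go to distant matchings.
Evaluating the transferred kernel adds only $O(n)$ time to the algorithm of \citet{eremeev2026}.

\subsection{Remaining Questions}
\label{sec:discussion:open}

\begin{table}[t]
\centering
\caption{Cost of one elementary move under bijections between matchings and trees.
Bounds are worst-case unless marked otherwise.
The first row is due to \citet{eremeev2026}.}
\label{tab:summary}
\smallskip
\small
\begin{tabular}{lccc}
\toprule
& Transposition, & Transposition, & NNI move, \\
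Bijection & in NNI moves & in SPR moves & in transpositions \\
\midrule
\citet{diaconis1998} & $\Omega(n)$ & -- & $\Omega(n)$ \\
Any (Theorem~\ref{thm:lower}) & $\Omega(\sqrt n/\log n)$ on average & -- & -- \\
Heavy path (Theorem~\ref{thm:heavy}) & $O(\sqrt n\log^2n)$ on average & $O(\log n)$ & $O(\log n)$ \\
Folded (Theorem~\ref{thm:worst}) & $O(\sqrt n\log^{10}n)$ & -- & -- \\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:summary} collects the bounds.
We have not tried to optimize the powers of $\log n$.
The bijection of Theorem~\ref{thm:worst} only serves to show that the lower bound is sharp: we do not know how to compute it efficiently, and we do not bound the stretch of its inverse.
For SPR moves, we have not removed the exceptional trees from the first part of Corollary~\ref{cor:spr}.

\begin{openproblem}
Is there a bijection $\T_n\to\X_n$ that preserves the SPR-distance up to polylogarithmic factors for \emph{all} pairs of trees?
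\end{openproblem}

\appendix

\section{Homogeneous Spaces}
\label{app:homogeneous}

\begin{proof}[Proof of Theorem~\ref{thm:homogeneous}]
A \emph{shape} is an unlabeled binary tree with ordered children.
The number of shapes with $s$ leaves is the Catalan number $\mathrm{Cat}_{s-1}$.
Fix a constant $s$ with $\mathrm{Cat}_{s-1}\ge2^{(2-1/12)s}$, and write $N=Js+s'$ with $0\le s'<s$.
Fix also a shape of height $O(\log n)$ with $J+s'$ leaves.

Replace each of its first $J$ leaves by an independent uniformly random shape with $s$ leaves.
Label the $N$ resulting leaves by the permutation \eqref{eqn:shuffle}, and forget the order of children.
This defines a tree $F(X)$, where $X$ has at most $2N$ independent uniform coordinates, each taking at most $N$ values.

Distinct values of $X$ give distinct ordered labeled trees, and their number is at least
\[
N!\,2^{(2-1/12)(N-s)}\ge N!\,4^n\,2^{-n/6}\ge N!\,\mathrm{Cat}_n\,2^{-n/6}=2^n\,|\T_n|\,2^{-n/6}.
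\]
Each tree has exactly $2^n$ orderings, so $\P(F(X)=T)\le2^{n/6}/|\T_n|$.
The same bound holds for $F_g(X)=g\lacts F(X)$ with $g$ fixed.
With $g$ random, $F_g(X)$ is uniform by transitivity.
Thus, Proposition~\ref{prop:product} applies.

Changing one coordinate of $X$ either rearranges a subtree with $s$ leaves or performs at most two exchanges of leaves.
An exchange takes $O(\log n)$ NNI moves, since each of the two leaves can be moved along the path between them, one edge per move.
Hence, $\dNNI(F(X),F(X^{(i)}))=O(\log n)$.
Let $\Lambda$ be the maximum of $\E\,\dRF(g\lacts T,g\lacts T')$ over pairs with $\dNNI(T,T')=1$.
The triangle inequality and Proposition~\ref{prop:product} give $2N\cdot C\log n\cdot\Lambda\ge cn^{3/2}/\log N$, which is the first claim.

For the second, a maximizing pair satisfies $a\Lambda\le\E\,d(g\lacts T,g\lacts T')=d(T,T')\le b$.
\end{proof}

\section{Geometry of the Heavy Path Bijection}
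\label{app:heavy}

In this section, we prove Theorem~\ref{thm:heavy}.
From now on, $\lambda=\lceil\log_2n\rceil$.
Inside a bush, the cluster size at least doubles when one climbs a light edge.
Hence, every upward path contains at most $\lambda+1$ light edges.

The \emph{entry} of a label consists of the label of its parent and of its status, heavy or light.
The root has an empty entry.
Let $\delta(T,T')$ be the number of labels whose entries in $T$ and $T'$ differ.
This is a metric, and we compare all other distances to it.

\begin{lemma}
\label{lem:parents}
Let the inner nodes of $T$ and $T'$ be labeled by $-1,\ldots,-n$ in any way, and let $U$ be the set of labels whose parents differ.
Then $\dSPR(T,T')\le|U|$, and $\dRF(T,T')$ is at most the sum of the depths in $T$ of the nodes of $U$.
\end{lemma}
\begin{proof}
Attach a new vertex above each root, and treat it as an additional leaf.
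An \emph{agreement forest} is a partition of the leaves such that the parts span vertex-disjoint subtrees in each tree, and each part induces the same rooted tree in both.
By \citet[Theorem~2.1]{bordewich2005}, $\dSPR+1$ is the least number of parts in an agreement forest.
Deleting the edges above the nodes of $U$ leaves the same labeled forest in both trees.
It has $|U|+1$ components, whose nonempty leaf sets form an agreement forest.

For the second claim, a node with no proper descendant in $U$ has the same subtree in both trees.
\end{proof}

\begin{lemma}
\label{lem:encode}
An SPR move changes the labels of $O(\lambda)$ nodes, and the two trees satisfy $\delta(T,T')=O(\lambda)$.
\end{lemma}
\begin{proof}
Suppose that the move takes $p$ from above the node $s$ and inserts it above the node $w$.
We regard $T$ and $T'$ as trees on the same nodes.
At most three nodes get different children.

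Suppose that some other node $v$ changes its heavy child.
Then one of its children $u$ changes its cluster, so $u=p$ or $u$ is a proper ancestor of $p$ in one of the trees.
In the latter case, $u$ is an ancestor of $s$ in both trees or an ancestor of $w$ in both trees.
Since $u$ is light in one of the trees, there are at most $4(\lambda+1)+1$ such nodes $v$.
Thus, all but $O(\lambda)$ edges of $T$ are edges of $T'$ with the same status.

The node labeled $-i$ is found by climbing from leaf $i$ until a light edge has been crossed.
These climbs are edge-disjoint for distinct $i$.
Therefore, all but $O(\lambda)$ of them are the same in both trees.
Finally, a relabeled node affects only its own entry and those of its children.
\end{proof}

The next lemma is the key step.
It shows that a change in the matching cannot cascade during decoding.

\begin{lemma}
\label{lem:decode}
If $x=\Psi(T)$ and $x'=\Psi(T')$ are adjacent, then $\delta(T,T')=O(\lambda)$.
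\end{lemma}
\begin{proof}
Every pair of $x$ has exactly one light member $u$.
Call $-\name(u)$ the \emph{owner} of the pair, and call $v_b$ the \emph{top} of the block $t_a,\ldots,t_b$.
Apart from leaf $0$ and the tops, the parent of each label is the owner of its pair.

Call a node in a bush of $T$ \emph{stable} if all sibling pairs strictly below it belong to $x'$, and define stable nodes of $T'$ symmetrically.
The joins in the proof of Proposition~\ref{prop:bijection} can be performed in any order.
Hence, a stable node of either tree has the same labeled subtree, inside a bush, in the other.
The unstable bush nodes of $T$ are ancestors of the two pairs of $x\setminus x'$, so at most $2(\lambda+1)$ of them are light.
The same holds for $T'$.

Thus, all but $O(\lambda)$ pairs of $x$ belong to $x'$ and have a stable light member in each of the two trees.
Consider such a pair.
If its two light members were different, both members of the pair would have the same subtrees in $T$ and $T'$.
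They would then be joined and compared in the same way in both trees, a contradiction.
So the light member is the same and has the same name, and the pair has the same owner.

It remains to consider leaf $0$ and the tops.
The parent of each is the lowest spine node of the next block, if there is one.
The labels $\pm i$, where $i$ runs over the leaves of a block, form a union of pairs of the matching, and decoding treats them independently of all others.
A block of $T$ containing no pair of $x\setminus x'$ is therefore also a block of $T'$, and vice versa.
So each tree has at most two blocks that the other lacks.
Since blocks are sorted by their smallest leaves, only $O(1)$ further entries differ.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
The lower bound in \eqref{eqn:sandwich} follows from Lemmas~\ref{lem:parents} and~\ref{lem:decode} and the triangle inequality.

For \eqref{eqn:spr-upper}, Lemma~\ref{lem:encode} shows that all but $O(\lambda)\,\dSPR(T,T')$ sibling pairs of labels in $T$ are sibling pairs in $T'$.
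Any other pair in $\Psi(T)\setminus\Psi(T')$ is one of the $\beta(T)$ exceptional pairs of $\Psi(T)$, or one of the $\beta(T')$ sibling pairs omitted from $\Psi(T')$.
Now apply \eqref{eqn:cycles}.

For the upper bound in \eqref{eqn:sandwich}, it suffices to consider one NNI move.
The clusters of the spine form a chain $\{0\}=A_0\subset A_1\subset\cdots\subset A_\ell$.
Blocks correspond to maximal runs $A_a,\ldots,A_b$ with the same smallest nonzero element.
The exceptional pair of such a block consists of the nodes with clusters $A_a\setminus A_{a-1}$ and $A_b$.
The move deletes at most one member of the chain and inserts at most one, so all but $O(1)$ blocks keep $A_{a-1}$, $A_a$ and $A_b$.
Hence, all but $O(1)$ pairs of nodes matched in $T$ are also matched in $T'$.
By Lemma~\ref{lem:encode}, only $O(\lambda)$ nodes change their labels, and we conclude by \eqref{eqn:cycles}.

Finally, if $\Psi(T)$ and $\Psi(T')$ are adjacent, Lemmas~\ref{lem:parents} and~\ref{lem:decode} bound $\dRF(T,T')$ by $O(\lambda)$ times the height of $T$.
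Ordering the children of a uniform tree at random gives a uniform shape, whose expected height is $O(\sqrt n)$ \citep{flajolet1982}.
Together with \eqref{eqn:rf-nni}, this bounds the average stretch.
\end{proof}

\section{The Folded Bijection}
\label{app:worst}

In this section, we prove Theorem~\ref{thm:worst}.
We identify trees with matchings through $\Psi$, and write $\rho(x,y)=\dX(\Psi(x),\Psi(y))$ for trees $x,y$.
Set
\[
W=\lceil\lambda\sqrt n\rceil,\qquad L=(\lambda+3)W,\qquad D=4\lambda^2L,\qquad K=C_0\lambda^4D=O(\lambda^8\sqrt n),
\]
where $C_0$ is a large constant.
By \eqref{eqn:rf-nni}, it suffices to find a permutation $\Pi$ of $\T_n$ such that $\dRF(\Pi(x),\Pi(y))=O(\lambda K)$ whenever $\rho(x,y)=1$.

Let $m(x)$ be the largest number of edge-disjoint upward paths with $L$ edges in $x$.
Then $m(x)\le2n/L\le W/2$.
An SPR move destroys at most three edges, so by \eqref{eqn:sandwich},
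\begin{equation}
\label{eqn:m}
|m(x)-m(y)|\le3\,\dSPR(x,y)\le C\lambda\,\rho(x,y).
\end{equation}

We use Hall's theorem in the following form.
Suppose that each source distributes an integer amount of mass among targets, and that no target receives more than $1$ in total.
Then each source can be given that many of the targets to which it sent mass, with no target given twice.

\subsection{Folding}

The selection rule in the next proof is the ruling set construction of \citet{awerbuch1989}.

\begin{lemma}
\label{lem:fold}
There is a map $f:\T_n\to\T_n$ with the following properties.
\begin{enumerate}
\item Each $x$ can be turned into $f(x)$ by at most $m(x)/\lambda^2$ SPR moves, each changing at most $K$ clusters.
\item If $\rho(x,y)=1$, then $\dRF(f(x),f(y))\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
On each heavy path of $x$ with at least $D$ edges, take as candidates the inner nodes other than the highest one.
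Give the candidate with label $-i$ the $\lambda$ binary digits of $i-1$.
In round $j=1,\ldots,\lambda$, discard every candidate whose $j$th digit is $1$ and which lies within distance $D$, along the path, of a remaining candidate whose $j$th digit is $0$.
Call the survivors \emph{selected}.

Any two candidates differ in some digit, so selected nodes on one path are more than $D$ apart.
By induction on the rounds, every candidate is within distance $\lambda D$ of a selected node.
A heavy path with $\ell\ge D$ edges has at most $2\ell/D$ selected nodes, and it contains at least $\ell/(2L)$ edge-disjoint paths with $L$ edges.
So there are at most $4Lm(x)/D=m(x)/\lambda^2$ selected nodes.

Process the selected nodes $v$ in order of increasing depth in $x$.
Prune the subtree of the heavy child of $v$, together with $v$.
Reinsert $v$ on the path above the original root, keeping this path sorted by label.
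Labels and statuses always refer to $x$.
Let $f(x)$ be the resulting tree.

Consider a node whose selected proper ancestors have all been moved.
The path upward from it visits at most $\lambda+2$ heavy paths of $x$.
It follows each for $O(\lambda D)$ steps before it either leaves that heavy path or enters a selected node, which lies above the original root.
The node thus has depth $O(\lambda^2D)+m(x)=O(\lambda^2D)$.
In particular, $f(x)$ has height $O(\lambda^2D)$.
Also, each move changes the parents of at most three nodes, all of depth $O(\lambda^2D)$.
Lemma~\ref{lem:parents} now gives the first property.

Let $\rho(x,y)=1$.
Call a label \emph{touched} if its entries in $x$ and $y$ differ, or if it is the parent of such a label in either tree.
By Lemma~\ref{lem:decode}, there are $O(\lambda)$ touched labels.
Whether a node is selected depends only on the labeled part of its heavy path within distance $\lambda D+1$.
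A node selected in only one of the trees is therefore within this distance of a touched label on its heavy path in that tree.
Since selected nodes are more than $D$ apart, there are $O(\lambda^2)$ such nodes.

No two selected nodes are adjacent in $x$, so parents in $f(x)$ have a simple description.
The original root and the selected nodes form a sorted path, the light child of a selected node is attached to its former grandparent, and all other nodes keep their parents.
Hence, only $O(\lambda^2)$ labels have different parents in $f(x)$ and $f(y)$.
By Lemma~\ref{lem:parents}, $\dRF(f(x),f(y))=O(\lambda^4D)$.
\end{proof}

\subsection{Room Around Tall Trees}

\begin{lemma}
\label{lem:room}
There are pairwise disjoint sets $P(T)\subset\T_n$, one for each $T$ with $m(T)\ge\lambda$, such that $|P(T)|=16^{m(T)}$ and every $T'\in P(T)$ satisfies $\dRF(T,T')\le W$ and $m(T')\le4m(T)$.
\end{lemma}
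\begin{proof}
Let $m=m(T)$, and take $m$ edge-disjoint upward paths with $L$ edges.
Each has at most $\lambda+1$ light edges, so it contains a run of $W$ consecutive heavy edges.
The \emph{side subtrees} of a run are those rooted at the light children of the upper endpoints of its edges.
A leaf has at most $\lambda+1$ light edges above it, so it lies in a side subtree of at most $\lambda+1$ runs.
We can thus fix a run whose side subtrees have at most $M=(\lambda+1)(n+1)/m$ leaves in total.
Let $u_1,\ldots,u_{W+1}$ be its nodes from top to bottom, and let $s_1,\ldots,s_W$ be its side subtrees.

Choose $1\le a_1<b_1<\cdots<a_m<b_m\le W$ uniformly among the $\binom W{2m}\ge(W/2m)^{2m}$ possibilities.
For each $i$, replace $s_{a_i},\ldots,s_{b_i}$ by the single side subtree
\[
(s_{a_i},(s_{a_i+1},\ldots(s_{b_i-1},s_{b_i})\ldots)).
\]
This is one SPR move, which prunes the subtree of the heavy child of $u_{b_i}$ and regrafts it above $u_{a_i}$.
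By \eqref{eqn:m}, the resulting tree $T'$ has $m(T')\le4m$.
Only the clusters of $u_1,\ldots,u_W$ can change, so $\dRF(T,T')\le W$.
Let $Q(T,T')$ be the probability of obtaining $T'$.

Given $T'$, both $T$ and the chosen indices are determined by three things: the node having the former cluster of $u_1$, the node $u_{W+1}$, and the set of roots of $s_{b_1},\ldots,s_{b_m}$.
Indeed, the first two locate the modified run, and the paths from it to these roots identify the subtrees to be unpacked.
The $m$ roots lie in the subtree of the first node and outside that of the second, a set of at most $2M$ nodes.
Therefore,
\[
\sum_{T:\,m(T)=m}Q(T,T')\le(2n+1)^2\Big(\frac{2eM}{m}\Big)^m\Big(\frac{2m}{W}\Big)^{2m}
=(2n+1)^2\Big(\frac{8e(\lambda+1)(n+1)}{W^2}\Big)^m\le\Big(\frac C\lambda\Big)^m,
\]
where the last step uses $m\ge\lambda$.
It follows that $\sum_T16^{m(T)}Q(T,T')\le1$ for every $T'$, and Hall's theorem provides the sets.
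\end{proof}

\subsection{Contracting Balls of Matchings}

\begin{lemma}
\label{lem:contract}
Fix $z$.
For every $y$, one can choose a $\rho$-geodesic $h_z(y,0),\ldots,h_z(y,\rho(z,y))$ from $z$ to $y$ in such a way that $\rho(y,y')\le1$ implies $\rho(h_z(y,i),h_z(y',i'))\le|i-i'|+2$.
\end{lemma}
\begin{proof}
We view all points as matchings.
To \emph{force} a pair $\{a,b\}$ in $y$, replace $\{a,a'\},\{b,b'\}\in y$ by $\{a,b\},\{a',b'\}$, doing nothing if $\{a,b\}\in y$.
Force the pairs of $z$ one at a time, in a fixed order, and let $y_t$ be the result after $t$ steps.
Each nontrivial step is a transposition that adds a cycle to the union with $z$.
By \eqref{eqn:cycles}, the $y_t$ trace a geodesic from $y$ to $z$, and we take its reversal.

Forcing the same pair in two matchings does not increase their distance.
Indeed, unless the pair already belongs to both, the at most two cycles through $a$ and $b$ are replaced by at least two.
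Hence, $\rho(y_t,y'_t)\le1$ for all $t$.
If $y_t=h_z(y,i)$, then $y'_t=h_z(y',j)$ for some $j$ with $|i-j|\le1$, and the claim follows.
\end{proof}

\subsection{Assembling the Bijection}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Put $r(x)=\lfloor m(x)/\lambda^3\rfloor$, and call $x$ \emph{tall} if $r(x)\ge1$.
A \emph{walk} is a sequence of trees in which consecutive terms satisfy $\dRF\le K$.
We say that $v$ is \emph{near} $u$ if $\dSPR(u,v)\le C_1m(u)/\lambda^2$, where $C_1$ is a large constant.
In this case, $m(v)\ge m(u)/2$ by \eqref{eqn:m}.
A tree admits at most $4n^2$ SPR moves, so
\begin{equation}
\label{eqn:near}
\#\{u: v\text{ is near }u\}\le(4n^2+1)^{2C_1m(v)/\lambda^2}\le2^{m(v)}.
\end{equation}

\medskip\noindent\textbf{Step 1: centers.}
Go through the trees in order of non-increasing $m$.
If the current tree $x$ satisfies $\rho(x,z)\le5r(z)$ for an existing center $z$, put it in the \emph{cell} of one such $z$.
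Otherwise, make $x$ the center of a new cell.
Distinct centers satisfy $\rho(z,z')>5\max(r(z),r(z'))$, and a center that is not tall is alone in its cell.
If $x$ is in the cell of $z$, then $m(z)/2\le m(x)\le m(z)$ by \eqref{eqn:m}.
A matching has fewer than $n^2$ neighbors, so this cell has at most $n^{10r(z)}\le2^{m(x)}$ elements.

Let each tall $T$ spread unit mass evenly over $P(T)$.
A tree $T'\in P(T)$ receives $16^{-m(T)}\le2^{-m(T')}$, so each cell receives at most $1$.
By Hall's theorem, we can choose $T^*\in P(T)$ for all tall $T$ so that these trees lie in distinct cells.
Let $z(T)$ be the center of the cell of $T^*$.
The map $T\mapsto z(T)$ is injective, and $z(T)=T^*$ if $z(T)$ is not tall.

\medskip\noindent\textbf{Step 2: a map of small stretch.}
Suppose that $z=z(T)$ is tall, and let $r=r(z)$.
Define a walk $\gamma_0,\ldots,\gamma_J$ from $T^*$ to $f(z)$ as follows.
First fold $T^*$ by the moves of Lemma~\ref{lem:fold}, and then follow the image under $f$ of a $\rho$-geodesic from $T^*$ to $z$.
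Its length is $J\le m(z)/\lambda^2+5r\le(2\lambda+5)r$.
For $y$ with $j=\rho(y,z)\le2r$, put
\[
F(y)=
\begin{cases}
\gamma_{\lfloor jJ/r\rfloor} & \text{if } 0\le j\le r,\\
f\big(h_z(y,2j-2r)\big) & \text{if } r\le j\le2r.
\end{cases}
\]
These balls are disjoint, and outside them we put $F=f$.
The two cases agree at $j=r$, and $F(y)=f(y)$ at $j=2r$.
So two adjacent points either lie in the same ball or both satisfy $F=f$.
By Lemmas~\ref{lem:fold} and~\ref{lem:contract},
\begin{equation}
\label{eqn:F}
\dRF(F(x),F(y))=O(\lambda K)\qquad\text{whenever }\rho(x,y)=1.
\end{equation}

We will use two kinds of walks.
\begin{enumerate}
\item[(a)] For every $x$, there is a walk from $F(x)$ to $x$ of length $O(m(x)/\lambda^2)$, all of whose terms are near $x$.
\item[(b)] For every tall $T$, there is a walk from $T$ to $z(T)$.
If $z(T)$ is tall, all terms after the first are near $z(T)$.
Otherwise, the walk is a single step.
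\end{enumerate}
For (a) with $x$ outside the balls, reverse the folding of $x$.
For $x$ in the ball around $z$, consider the walk that folds $x$, follows $f(h_z(x,\cdot))$ to $f(z)$, and runs backwards along $\gamma$.
It passes through $F(x)$ and has length $O(\lambda r)=O(m(x)/\lambda^2)$.
Each of its terms is within $m(u)/\lambda^2$ SPR moves of some $u$ with $\rho(u,x)\le7r$, and so is near $x$ by \eqref{eqn:m}.
For (b), step from $T$ to $T^*$.
If $z(T)$ is tall, continue along $\gamma$ and then reverse the folding of $z(T)$.
The same estimate shows that these terms are near $z(T)$.

\medskip\noindent\textbf{Step 3: a partial bijection.}
Let $Z=\{z(T):T\text{ is tall}\}$.
Put $\Pi_0(z(T))=T$, and put $\Pi_0(x)=x$ if $x\notin Z$ is not tall.
Then $\Pi_0$ is a bijection from $\T_n\setminus S$ onto $\T_n\setminus E$, where
\[
S=\{x\notin Z: x\text{ is tall}\},\qquad E=\{x\in Z: x\text{ is not tall}\}.
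\]
In particular, $|S|=|E|$.
If $z(T)$ is tall, then $F(z(T))=T^*$.
If $x$ is not tall, then $\dRF(F(x),x)=O(\lambda K)$ by (a).
Since $\dRF(T,T^*)\le W$, we obtain $\dRF(\Pi_0(x),F(x))=O(\lambda K)$ for all $x\notin S$.

\medskip\noindent\textbf{Step 4: shifting.}
For $x\in S$, follow the sequence $x,z(x),z(z(x)),\ldots$ until it reaches a tree that is not tall.
Since $z$ is injective and $x\notin Z$, these sequences have no repetitions and are pairwise disjoint.
Each ends at some $e(x)\in E$, and $e:S\to E$ is a bijection.
Concatenating the walks (a) and (b) along the sequence gives a walk from $F(x)$ to $e(x)$.

Apart from their final terms $e(x)$, these walks are made of pieces indexed by distinct tall trees $u$.
The piece of $u\in S$ is the walk (a), and the piece of $u=z(T)$ is the walk (b) without its first term.
It consists of trees near $u$, and after erasing loops it has no repetitions.
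By \eqref{eqn:near}, a tree $v$ occurs at most $2^{m(v)}$ times in all the pieces together.
If it occurs at all, then $m(v)\ge\lambda^3/2$, so $P(v)$ is defined.

Replace the occurrences of each $v$ by distinct elements of $P(v)$, avoiding $v^*$ if $v$ is tall.
The sets $P(v)$ are disjoint and every element of $E$ has the form $T^*$, so the replacements are all distinct and lie outside $E$.
We obtain disjoint sequences without repetitions,
\[
p_1(x),\ p_2(x),\ \ldots,\ e(x),\qquad x\in S,
\]
in which consecutive terms satisfy $\dRF\le K+2W$, and $\dRF(p_1(x),F(x))\le W$.

For $x\in S$, put $\Pi(x)=p_1(x)$.
For $y\notin S$, let $\Pi(y)$ be the term following $\Pi_0(y)$ if $\Pi_0(y)$ occurs in one of the sequences, and let $\Pi(y)=\Pi_0(y)$ otherwise.
The shift fills $E$ and vacates exactly the trees $p_1(x)$, so $\Pi$ is a permutation of $\T_n$.
It satisfies $\dRF(\Pi(x),F(x))=O(\lambda K)$ for all $x$.
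Together with \eqref{eqn:F} and \eqref{eqn:rf-nni}, this shows that $\Pi\circ\Psi^{-1}$ has maximum stretch $O(\lambda^2K)=O(\sqrt n\log^{10}n)$.
The second claim of the theorem follows from Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
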